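# Any Shape from a Straight Corridor: Base Frames and the Maximum-Likelihood Map in SE(d) Synchronization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In synchronization over the special Euclidean group, each relative pose is measured in the frame of one of its two endpoints. This choice of base frames orients the measurement graph. We show that it can dictate the shape of the maximum-likelihood estimate (MLE). Place poses at the points of $\mathbb Z^3$ inside a long, thick, straight corridor, join nearest neighbors, and use correctly specified Gaussian–Langevin noise at a fixed small level $\sigma$. For every smooth space curve, a suitable orientation of the edges makes every MLE follow that curve with relative error $O(\sigma)$. The bound persists as the number of poses tends to infinity. A different estimator recovers the straight corridor from the same data. The proof rests on a second-order expansion of global minimizers whose error per pose is independent of the number of poses. We also give a straight planar trajectory on which the SE-Sync relaxation is exact with high probability and certifies an approximate circle, while dead reckoning stays nearly straight.

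## 1 Introduction

### 1.1 Motivation

Rosen, Carlone, Bandeira and Leonard [1] showed that the MLE for $\mathrm{SE}(d)$ synchronization can often be computed and certified by semidefinite programming. Their model starts from an undirected graph and fixes an orientation of it. The orientation records the base frame of each measurement, which is needed because the noise law is not invariant under inversion in $\mathrm{SE}(d)$.

We ask how much this choice matters. *Fix the true poses, the undirected graph and the precisions. Which maps can maximum likelihood return as the base frames vary?*

One might expect only maps close to the truth. For each orientation the noise is independent, centered and isotropic, and the likelihood is the correct one. We find that a straight corridor can be returned as a ring, a helix or any knot.

### 1.2 Related work

The closest guarantees bound the size of the rotational error. Theorem 12 of [1] does this for the orthogonal relaxation. Doherty, Rosen and Leonard [2, Thm. 5] bound the error of the MLE by $8\sqrt{dn}\,\|\Delta Q\|_2/\lambda_{d+1}(Q)$, where $Q$ is the noiseless data matrix and $\Delta Q$ is its perturbation. These bounds deteriorate as the spectral gap closes, and they do not identify a systematic error. Cramér–Rao bounds [3] concern the variance of unbiased estimators.

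Two kinds of bias have been studied in this setting. Carlone and Censi [4] describe the bias caused by choosing the wrong winding numbers around cycles. Knuth and Barooah [5] analyze the bias of dead reckoning. The effect studied here involves neither winding errors nor miscalibrated sensors.

Maximum likelihood can be inconsistent when the number of parameters grows [6], and a related failure occurs in Procrustes analysis [8]. Box [7] computed the second-order bias of nonlinear least squares in fixed dimension. Our bias field is given by his formula. What is needed here is its validity for global minimizers, uniformly in the dimension.

We borrow three further ideas. Geometric rigidity [9] is used to linearize, as in elasticity [10]. Mirror-image strains are fitted together as twins are in martensite [11]. The correction in Section 4.3 is an instance of simulation–extrapolation [12].

### 1.3 Contribution

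- We prove a second-order expansion of the MLE on general graphs, with constants controlled by a rigidity constant and independent of the number of poses (Theorem 1).
- We show that maximum likelihood turns a lattice cube into a rhombohedron whose shear is set by the base frames (Proposition 2).
- Our main result is that the base frames can give the MLE of a straight corridor any prescribed shape and attitude field (Theorem 4). The distortion is avoidable (Proposition 5).
- We show that macroscopic bending also occurs when the relaxation of [1] is exact (Theorem 6).

## 2 Problem formulation

### 2.1 Notation and mathematical preliminaries

**Norms.** We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\|f\|^2$ for the sum of $|f|^2$ over vertices or edges. The coordinate vectors are $\mathbf e_a$, and $[y]_\times$ is the cross-product matrix.

**Graphs.** Graphs are connected and directed. In any expression involving an edge $e$, its tail (the base frame) is $i$ and its head is $j$. We put $\nabla_ef=f_j-f_i$.

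**Configurations.** A configuration is $(t,R)\in(\mathbb R^d)^n\times \mathrm{SO}(d)^n$. Configurations are compared modulo rigid motions by
$$\operatorname{dist}\big((t,R),(t',R')\big)^2=\min_{G\in \mathrm{SO}(d)}\|\nabla t-G\nabla t'\|^2+\|R-GR'\|^2 .$$

**Probability.** The symbol $\mathcal O(\sigma^m)$ denotes a random quantity whose $L^k$ norm is at most $C_k\sigma^m$ for every $k$.

### 2.2 The estimation problem

Let $(p_i,\underline R_i)$ be the true poses, and let $x_e=\nabla_ep$. We use the model of [1, Sec. 2.2] with uniform precisions $\tau=\sigma^{-2}$ and $\kappa=\alpha\sigma^{-2}$, where $\alpha>0$ is fixed. Thus
$$\tilde t_e=\underline R_i^{\mathsf T}x_e+t_e^\epsilon,\qquad \tilde R_e=\underline R_i^{\mathsf T}\underline R_jR_e^\epsilon .$$
Here $t_e^\epsilon\sim\mathcal N(0,\sigma^2I)$, the rotation $R_e^\epsilon$ has Haar density proportional to $\exp(\kappa\operatorname{tr}R)$, and all noise variables are independent.

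**Problem 1 (Maximum-likelihood estimation).** Minimize over configurations
$$F(t,R)=\sum_e|\nabla_et-R_i\tilde t_e|^2+\alpha|R_j-R_i\tilde R_e|^2 .$$

An *MLE* $(\hat t,\hat R)$ is any measurable choice of global minimizer. Replacing $R_i$ by $R_i\underline R_i^{\mathsf T}$ and using isotropy, we assume from now on that $\underline R_i=I$. Write
$$\tilde t_e=x_e+\eta_e,\qquad \tilde R_e=\exp\Xi_e,\qquad \varepsilon_e=(\eta_e,\sqrt\alpha\,\Xi_e),$$
with $\Xi_e$ the principal logarithm.

We call the noise *admissible at level $\sigma$* if the $\varepsilon_e$ are independent and centered, $\varepsilon_e=\mathcal O(\sigma)$, and $\operatorname{Cov}\varepsilon_e=\sigma^2I+O(\sigma^3)$. The model above is admissible (Appendix A).

Let $F_0$ be the noiseless objective. The pose graph is *$\gamma$-rigid* if every configuration satisfies
$$F_0(t,R)\ge\gamma\min_{G\in \mathrm{SO}(d)}\sum_i|R_i-G|^2. \tag{1}$$
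The rotational term alone gives $\gamma=\alpha\lambda_2/2$, where $\lambda_2$ is the algebraic connectivity. Unless stated otherwise, constants $c,C$ depend only on $d,\alpha,\gamma$, the maximum degree, $\max_e|x_e|$ and the admissibility constants.

## 3 Expanding the maximum-likelihood estimate

### 3.1 The linearized problem

A *displacement* is a pair $\theta=(v,W)$ with $v_i\in\mathbb R^d$ and $W_i$ skew-symmetric. Put
$$\|\theta\|^2=\|\nabla v\|^2+\|W\|^2,\qquad (J\theta)_e=(\nabla_ev-W_ix_e,\ \sqrt\alpha\,\nabla_eW).$$
The kernel of $J$ consists of the infinitesimal rigid motions. Modulo this kernel, every displacement is *normalized*, meaning that $\sum v_i=0$ and $\sum W_i=0$. Linearizing (1) gives $\|J\theta\|^2\ge\gamma\|W\|^2$ for normalized $\theta$. Hence
$$c\|\theta\|\le\|J\theta\|\le C\|\theta\|\qquad(\theta\text{ normalized}). \tag{2}$$

Let $\theta_1=(u,\Omega)$ be the normalized least-squares solution of $J\theta\approx\varepsilon$. Define
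$$q_e=\tfrac12\Omega_i^2x_e+\Omega_i\eta_e,\qquad h_e=\tfrac12\big([\Omega_i+\Omega_j,\Xi_e]+[\Omega_j,\Omega_i]\big).$$
A bar denotes expectation when $\varepsilon$ is replaced by standard Gaussian white noise. Put $\bar m=(\bar q,\sqrt\alpha\,\bar h)$.

### 3.2 A size-independent expansion

The next theorem shows that the bias is $\sigma^2$ times the least-squares solution of $Jb\approx\bar m$. It is stated as a growth inequality, so that it also applies to a piece of a larger graph.

**Theorem 1 (Second-order expansion).** *Let the pose graph be $\gamma$-rigid, with admissible noise at level $\sigma\le1$. Let $b=(b^t,b^R)$ be a deterministic displacement with $|\nabla_eb^t|,|b_i^R|\le K$ and*
$$|\langle Jb-\bar m,J\theta\rangle|\le\Delta\|\theta\|\quad\text{for all }\theta. \tag{3}$$
*There exist a centered, normalized random displacement $\theta_2$ and a random variable $X\geq0$ with the following properties. The constants may also depend on $K$.*

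*(i) If $\ell$ is a linear functional with $|\ell(\theta)|\le\|\theta\|$ on normalized displacements, then $\ell(\theta_1)=\mathcal O(\sigma)$ and $\ell(\theta_2)=\mathcal O(\sigma^2)$.*

*(ii) Put $(\zeta,Z)=\theta_1+\theta_2$, $t'=p+\sigma^2b^t+\zeta$ and $R_i'=\exp(\sigma^2b_i^R+Z_i)$. Every configuration satisfies*
$$F(t,R)\ge F(t',R')+c\operatorname{dist}\big((t,R),(t',R')\big)^2-X, \tag{4}$$
*and $\mathbb EX\le C(\sigma^6n+\sigma^4\Delta^2)$.*

In particular, every MLE lies within squared distance $X/c$ of $(t',R')$. The proof is in Appendix B.

### 3.3 The lattice cube

Place poses at $\{1,\dots,w\}^3$, with $w\ge3$, and join nearest neighbors. The cube has *signs* $s\in\{\pm1\}^3$ if all edges parallel to axis $a$ point along $s_a\mathbf e_a$.

For $\xi\in[-\pi,\pi]^3$ put
$$\lambda=\sum_a(2-2\cos\xi_a),\qquad c_0=(1+\alpha\lambda)^{-1},\qquad c_1=(\tfrac12+\alpha\lambda)^{-1}.$$
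With $\int$ denoting the average over $\xi$, define
$$\beta_0=\frac16\int c_0,\qquad \beta_1=\frac14\int(c_0+3c_1)\frac{(1-\cos\xi_1)(1-\cos\xi_2)}{\lambda},$$
$$B(s)=\beta_0I-\beta_1(ss^{\mathsf T}-I).$$
Both $\beta_0$ and $\beta_1$ are strictly positive.

**Proposition 2 (The bias of a cube).** *The cube with signs $s$ is $\gamma$-rigid, with $\gamma>0$ depending only on $\alpha$. The displacement $b=(B(s)p,0)$ satisfies (3) with $\Delta\le Cw$. Normalized displacements satisfy $|v_i|\le C\|\theta\|$.*

The proof is in Appendix C. Thus maximum likelihood applies the linear map $I+\sigma^2B(s)$ to a large cube. It dilates the cube and shears it along the diagonal $s$ selected by the base frames.

## 4 Shaping the map

### 4.1 Corridors

Choose axes $a_1,\dots,a_N\in\{1,2,3\}$. For $0\le k\le N$ let
$$Q_k=\{1,\dots,w\}^3+w\sum_{l\le k}\mathbf e_{a_l}.$$
A *corridor* is the nearest-neighbor graph on $\bigcup_kQ_k$. Only consecutive cubes are joined by edges, and we orient those edges forward.

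Give $Q_k$ signs $s^k$. We require that $s^k$ either equals $s^{k-1}$ or is obtained from it by flipping coordinate $a_k$. Put $M_k=I+\sigma^2B(s^k)$.

The distorted cubes fit together exactly. Suppose that step $k$ flips coordinate $a$, and write $s=s^{k-1}$. Let $S$ be the reflection across $\mathbf e_a^\perp$, so that $M_k=SM_{k-1}S$. Let $T$ be the reflection across $M_{k-1}\mathbf e_a^\perp$. Then the rotation $O_k=TS$ satisfies
$$O_kM_ky=M_{k-1}y\qquad(y\perp\mathbf e_a).$$
The plane fixed by $T$ has unit normal $\mathbf e_a+\sigma^2\beta_1s_a(s-s_a\mathbf e_a)+O(\sigma^4)$. Consequently
$$O_k=I+2\beta_1\sigma^2\,[s_a\mathbf e_a\times s]_\times+O(\sigma^4). \tag{5}$$

If there is no flip, put $O_k=I$. Let $G_k=O_1\cdots O_k$, with $G_0=I$. Choose affine maps $\Psi_k$ with linear parts $G_kM_k$ such that $\Psi_k=\Psi_{k-1}$ on the plane midway between $Q_{k-1}$ and $Q_k$.

**Proposition 3 (The MLE of a corridor).** *There is $\sigma_0>0$ such that, for admissible noise at level $\sigma\le\sigma_0$, every $w\ge\sigma^{-4}$ and every $N\ge1$, every MLE satisfies, after a rigid motion,*
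$$\mathbb E\,\frac1n\sum_k\sum_{i\in Q_k}|\hat t_i-\Psi_k(p_i)|^2\le CN^4\sigma^6w^2,$$
$$\mathbb E\,\frac1n\sum_k\sum_{i\in Q_k}|\hat R_i-G_k|^2\le C(\sigma^2+N^2\sigma^6).$$

The proof is in Appendix D.

### 4.2 Prescribing the shape

In the *diagonal corridor*, the axes $a_k$ cycle through $1,2,3$. It runs along $\mathbf d=(1,1,1)/\sqrt3$ for a length $L=Nw/\sqrt3$, and it stays within $O(w)$ of a straight segment.

For a Lipschitz path $\Gamma:[0,1]\to \mathrm{SO}(3)$, put $c_\Gamma(x)=\int_0^x\Gamma(y)\mathbf d\,dy$. Up to translation, every $C^2$ unit-speed curve has this form: transport a frame along its tangent.

**Theorem 4 (Any shape from a straight corridor).** *For every $\alpha>0$ and every Lipschitz path $\Gamma$, there are $\Lambda,\sigma_0,C>0$ with the following property. Let $\sigma\le\sigma_0$, $N=9\lceil\Lambda\sigma^{-2}\rceil$ and $w\ge\sigma^{-4}$. The diagonal corridor has a deterministic orientation under which every MLE satisfies, after a rigid motion,*
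$$\mathbb E\,\frac1n\sum_k\sum_{i\in Q_k}\Big(\big|\hat t_i/L-c_\Gamma(k/N)\big|^2+\big|\hat R_i-\Gamma(k/N)\big|^2\Big)\le C\sigma^2 .$$

The constant does not depend on $w$, so the result holds at fixed noise as $n\to\infty$.

*Proof.* We may assume that $\Gamma(0)=I$. Divide the steps into $M=N/9$ modules, each with axis sequence $123123123$. Every module will begin and end with signs $(1,1,1)$.

For distinct axes $a,b$, the word $abab$ is a subsequence of $123123123$. Flip at those four steps only, and add up the vectors $s_a\mathbf e_a\times s$ from (5). Each of the four flips contributes $\mathbf e_a\times\mathbf e_b$, and the terms involving the third axis cancel in pairs. With $\vartheta=8\beta_1\sigma^2$, the module therefore multiplies $G_k$ on the right by
$$\exp([y]_\times)+O(\sigma^4),\qquad y=\vartheta\,\mathbf e_a\times\mathbf e_b .$$
Thus $y$ can be any of the six vectors $\pm\vartheta\mathbf e_1,\pm\vartheta\mathbf e_2,\pm\vartheta\mathbf e_3$.

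We choose these vectors inductively so that
$$G_{9m}^{\mathsf T}\Gamma(m/M)=\exp[\epsilon_m]_\times,\qquad |\epsilon_m|\le2\vartheta.$$
For $\Lambda$ large, $\Gamma(m/M)^{\mathsf T}\Gamma((m+1)/M)=\exp[\varpi_m]_\times$ with $|\varpi_m|\le\vartheta/10$. Then
$$\epsilon_{m+1}=z-y+O(\sigma^4),\qquad z=\epsilon_m+\varpi_m,\qquad |z|\le2.1\vartheta.$$
The best of the six choices of $y$ satisfies
$$|z-y|^2\le|z|^2-\tfrac2{\sqrt3}\vartheta|z|+\vartheta^2\le3\vartheta^2 .$$
This closes the induction for small $\sigma$. It follows that $G_k=\Gamma(k/N)+O(\sigma^2)$ for all $k$.

The images under the maps $\Psi_k$ of consecutive cube centers differ by $wG_k\mathbf e_{a_k}+O(\sigma^2w)$. Sum these differences in groups of three, and use $w=O(\sigma^2L)$. Up to a common translation, we obtain
$$\Psi_k(p_i)=Lc_\Gamma(k/N)+O(\sigma^2L)\qquad(i\in Q_k).$$
Since $N=O(\sigma^{-2})$, Proposition 3 completes the proof. ∎

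### 4.3 Removing the distortion

The data do determine the straight corridor. Consider the following estimator, which uses the measurements, the precisions and the division into cubes.

1. On each pair $Q_{k-1}\cup Q_k$, compute MLE positions $t^{(1)}$.
2. Corrupt the measurements a second time, with independent noise from the same model, and compute MLE positions $t^{(2)}$.
3. Align $t^{(2)}$ to $t^{(1)}$ by the least-squares rigid motion $g$, and form the submap $2t^{(1)}-gt^{(2)}$.
4. Place the submaps in order, aligning each to its predecessor by least squares on their common cube. Read each cube from either submap containing it.

**Proposition 5 (Extrapolation straightens the map).** *For the model of Section 2.2, small $\sigma$ and $w\ge\sigma^{-4}$, this estimator has root-mean-square position error at most $CN^2\sigma^3w$ on every corridor, after a rigid motion. In Theorem 4 this is $O(\sigma L)$.*

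*Proof.* Measure errors on a pair of cubes in root-mean-square, in units of $w$. The doubly corrupted data are admissible at level $\sqrt2\sigma$ (Appendix A). Proposition 3 with $N=1$ gives, after separate rigid motions,
$$t^{(1)}=p+\sigma^2b+O(\delta),\qquad t^{(2)}=p+2\sigma^2b+O(\delta).$$
Here $b=O(1)$ is the same deterministic field in both formulas, and $\mathbb E\delta^2\le C\sigma^6$.

Let $U$ be the rotation part of $g$. Optimality of $g$ gives $gp-p=O(\sigma^2+\delta)$. Lemma 8 then gives $|U-I|\le C\min(1,\sigma^2+\delta)$. Since
$$gp+g^{-1}p-2p=(I-U^{\mathsf T})(gp-p),$$
we obtain $2t^{(1)}-gt^{(2)}=g^{-1}p+O(\sigma^4+\delta)$.

Thus the $k$th submap is within $\delta_k$ of a rigid copy of the truth, with $\mathbb E\delta_k^2\le C\sigma^6$. By optimality of the alignments in step 4, consecutive rigid copies differ by $O(\delta_k+\delta_{k+1})$ on their common cube. Lemma 8 gives the claim. ∎

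### 4.4 Bending under an exact relaxation

We do not claim that the semidefinite relaxation is exact in Theorem 4. The following planar example shows that exactness does not prevent bending.

Identify $\mathbb R^2$ with $\mathbb C$. Fix $0<\delta\le1$ and $\alpha=\delta^2/9$. Place *base poses* at $0,2,\dots,2N$ and *apex poses* at $2k-1+\mathrm i\delta$ for $1\le k\le N$. Orient the $k$th triangle cyclically:
$$2k-2\ \to\ 2k-1+\mathrm i\delta\ \to\ 2k\ \to\ 2k-2 .$$
Anchor all estimates at the first pose, and index base poses by $k=0,\dots,N$.

**Theorem 6 (A certified circle).** *There is $\mu=\mu(\delta)>0$ such that the following hold as $\sigma\to0$ with $N=\lceil2\pi/(\mu\sigma^2)\rceil$. The constant $C$ is absolute.*

*(i) With probability tending to one, the semidefinite relaxation [1, Problem 7] has the unique solution $\hat R^{\mathsf T}\hat R$, where $(\hat t,\hat R)$ is the MLE.*

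*(ii) The MLE is close to a circle:*
$$\limsup\ \mathbb E\max_k\left|\frac{\hat t_k}{2N}-\frac{e^{2\pi\mathrm ik/N}-1}{2\pi\mathrm i}\right|\le C\sqrt\delta .$$

*(iii) Dead reckoning along the base edges is close to the truth:*
$$\limsup\ \mathbb E\max_k\left|\frac{t_k^{\rm DR}}{2N}-\frac kN\right|\le C\sqrt\delta .$$

The proof is in Appendix E. For small $\delta$, the certified optimum nearly closes a loop that the robot never drove. Discarding two thirds of the measurements gives a nearly correct answer.

## 5 Conclusion

Base frames affect the MLE through a strain of order $\sigma^2$ that does not average out. Over $\sigma^{-2}$ blocks, this strain can give a straight map any shape. A certificate of global optimality does not rule out such errors.

Our constants are not explicit, and the corridors of Theorem 4 are far larger than current benchmarks. We do not know whether a lattice corridor of bounded width can combine the arbitrary shapes of Theorem 4 with the exactness of Theorem 6.

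## Appendix A. The noise model

On the domain of the principal logarithm, $\Xi_e$ has density proportional to $\exp(\kappa(\operatorname{tr}e^\Xi-d))\,j(\Xi)$. The Haar Jacobian $j$ is even and bounded, with $j=1+O(|\Xi|^2)$. On this domain,
$$d-\operatorname{tr}e^\Xi=\tfrac12|\Xi|^2+O(|\Xi|^4),\qquad d-\operatorname{tr}e^\Xi\ge2|\Xi|^2/\pi^2 .$$
By Laplace's method, $\sqrt\kappa\,\Xi_e$ is centered, has uniformly Gaussian tails, and has covariance $I+O(1/\kappa)$. The model is therefore admissible.

For an independent copy $\Xi'$, the matrix $\log(e^\Xi e^{\Xi'})$ has a symmetric law and equals $\Xi+\Xi'+\mathcal O(\sigma^2)$. Doubly corrupted data are thus admissible at level $\sqrt2\sigma$.

Admissible noise satisfies, for deterministic $a$ and $A$,
$$\langle a,\varepsilon\rangle=|a|\,\mathcal O(\sigma),\qquad \varepsilon^{\mathsf T}A\varepsilon-\mathbb E\,\varepsilon^{\mathsf T}A\varepsilon=|A|\,\mathcal O(\sigma^2). \tag{6}$$
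Both follow from Burkholder's inequality $\|\sum d_e\|_{L^k}^2\le C_k\sum\|d_e\|_{L^k}^2$, for $k\geq 2$, by revealing the edges one at a time. For the second estimate, take $A$ symmetric. The martingale differences are the centered diagonal terms plus $2\varepsilon_e^{\mathsf T}\sum_{f<e}A_{ef}\varepsilon_f$, and the first estimate bounds the inner sum.

## Appendix B. Proof of Theorem 1

We first show that $F$ grows quadratically around any approximate critical point that is close to the truth on most edges. We then construct such a point.

### B.1 A deterministic growth inequality

Given $(t',R')$, put
$$a_e=R_i'\tilde t_e,\qquad \rho_e=\nabla_et'-a_e,\qquad E_e=R_j'\tilde R_e^{\mathsf T}R_i'^{\mathsf T},$$
$$\mathcal G(v,W)=\sum_e\langle\rho_e,\nabla_ev-W_ia_e\rangle+\alpha\langle E_e,\nabla_eW\rangle .$$
Let $g=\sup_{\|\theta\|\le1}\mathcal G(\theta)$ and
$$z_e=|\varepsilon_e|+|\nabla_et'-x_e|+|R_i'-I|+|R_j'-I|.$$

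**Lemma 7.** *Inequality (4) holds with $X=C(g^2+\sum_ez_e^6)$.*

*Proof.* Let $U_i=R_iR_i'^{\mathsf T}$. Rotate $(t,R)$ so that $\sum|U_i-G|^2$ is minimized at $G=I$. Put $v=t-t'$, $A_i=U_i-I$ and $D_e=|A_i|+|A_j|$. Then $\mathcal D^2:=\|\nabla v\|^2+\|A\|^2$ is at least the squared distance in (4).

Let $W_i$ be the skew part of $A_i$. The symmetric part is $-\frac12A_i^{\mathsf T}A_i$. Hence $A_i=W_i+O(D_e^2)$ and $U_i^{\mathsf T}U_j-I=\nabla_eW+O(D_e^2)$.

In passing from $(t',R')$ to $(t,R)$, the translational cost of $e$ changes by
$$|\nabla_ev-A_ia_e|^2+2\langle\rho_e,\nabla_ev-A_ia_e\rangle .$$
The rotational cost changes by $\alpha$ times
$$|\nabla_eU|^2-2\operatorname{tr}\big((U_i^{\mathsf T}U_j-I)(E_e-I)\big).$$
Each of $|\rho_e|$, $|a_e-x_e|$ and $|E_e-I|$ is at most $Cz_e$. Summing over edges gives
$$F(t,R)-F(t',R')\ge\tfrac12F_0(p+v,U)+2\mathcal G(v,W)-C\sum_e(z_e+z_e^2)D_e^2 .$$

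By (1), $F_0(p+v,U)\ge\gamma\|A\|^2$. Also $\|\nabla v\|^2\le2F_0(p+v,U)+C\|A\|^2$. The first term is therefore at least $c\mathcal D^2$, and the second is at least $-2g\mathcal D$.

In the last sum, the edges with $z_e$ below a small constant are absorbed by $c\mathcal D^2/2$. Every other edge contributes at most $Cz_e^6$, because $D_e\le4\sqrt d$. Young's inequality finishes the proof. ∎

### B.2 The approximate critical point

Let $r_e=\nabla_eu-\Omega_ix_e-\eta_e$, and define the random linear functional
$$\Phi(v,W)=\big\langle(q,\sqrt\alpha\,h),J(v,W)\big\rangle+\sum_e\langle r_e,W_i\nabla_eu\rangle .$$
It vanishes on $\ker J$, because $r$ is orthogonal to gradients. Hence there is a unique normalized $\theta_2$ with
$$\langle J\theta_2,J\theta\rangle=\Phi(\theta)-\mathbb E\Phi(\theta)\quad\text{for all }\theta .$$
This displacement is centered.

**Moment bounds.** By (2), the map $\varepsilon\mapsto\theta_1$ has bounded operator norm. So $\Phi(\theta)$ is a sum of boundedly many expressions
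$$\sum_e\omega_e(T\varepsilon)_e(T'\varepsilon)_e,$$
where $\|\omega\|\le C\|\theta\|$ and $T,T'$ have operator norm at most $C$. The matrix $T^{\mathsf T}\operatorname{Diag}(\omega)T'$ has Frobenius norm at most $C\|\theta\|$.

A functional $\ell$ as in (i) has the form $\langle J\,\cdot\,,J\theta_\ell\rangle$ with $\|\theta_\ell\|\le C$. Thus
$$\ell(\theta_1)=\langle\varepsilon,J\theta_\ell\rangle,\qquad \ell(\theta_2)=(\Phi-\mathbb E\Phi)(\theta_\ell),$$
and (6) proves (i). In particular, $z_e=\mathcal O(\sigma)$ for the configuration in (ii).

**The mean of $\Phi$.** The expectation of each product $(T\varepsilon)_e(T'\varepsilon)_e$ is $\sigma^2$ times its white-noise value, up to $O(\sigma^3)$. Under white noise, the least-squares residual $r$ is uncorrelated with $\theta_1$. Therefore
$$\big|\mathbb E\Phi(\theta)-\sigma^2\langle\bar m,J\theta\rangle\big|\le C\sigma^3\sqrt n\,\|\theta\|. \tag{7}$$

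**The gradient.** Write $(u',\Omega')=\theta_2+\sigma^2b$. Taylor remainders for exponentials of skew matrices obey global polynomial bounds, so
$$a_e=x_e+\eta_e+\Omega_ix_e+\mathcal O(\sigma^2),$$
$$\rho_e=r_e+\nabla_eu'-\Omega_i'x_e-q_e+\mathcal O(\sigma^3),$$
$$\operatorname{skew}E_e=\nabla_e\Omega-\Xi_e+\nabla_e\Omega'-h_e+\mathcal O(\sigma^3).$$
Substitute these into $\mathcal G$. The first-order terms cancel by the normal equations. Next, $\eta_e+\Omega_ix_e=\nabla_eu-r_e$ and $\langle r_e,W_ir_e\rangle=0$. The second-order terms therefore equal
$$\langle J(\theta_2+\sigma^2b),J\theta\rangle-\Phi(\theta)=\sigma^2\langle Jb,J\theta\rangle-\mathbb E\Phi(\theta).$$
The remaining terms pair $(\nabla_ev,W_i,W_j)$ with coefficients of size $\mathcal O(\sigma^3)$. By (3) and (7),
$$\mathbb Eg^2\le C(\sigma^4\Delta^2+\sigma^6n).$$
Lemma 7 now proves (ii). ∎

## Appendix C. Proof of Proposition 2

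Reflecting the coordinate axes reduces the claim to $s=(1,1,1)$.

### C.1 Rigidity and pointwise control

We use the theorem of Friesecke, James and Müller [9, Thm. 3.1]. For a bounded connected Lipschitz domain $D\subset\mathbb R^3$ and $y\in H^1(D;\mathbb R^3)$, some $G\in \mathrm{SO}(3)$ satisfies
$$\int_D|\nabla y-G|^2\le C_D\int_D\operatorname{dist}^2(\nabla y,\mathrm{SO}(3)).$$
The constant is invariant under dilations of $D$.

Let $y$ be the trilinear interpolant of $t$ on $[1,w]^3$. In a unit cell, $\partial_ay$ is a convex combination of the four edge differences parallel to $\mathbf e_a$. For each corner $i$ of the cell, $|\nabla y-R_i|^2$ is therefore at most $C$ times the noiseless cost of the cell's edges. Summing over cells and applying the theorem proves (1), with $\gamma$ independent of $w$.

Let $\mathcal L$ be the graph Laplacian. If $\sum v_i=0$, then $|v_i|^2\le\mathcal L^\dagger_{ii}\|\nabla v\|^2$. The cosine eigenbasis gives
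$$\mathcal L_{ii}^\dagger\le\frac Cw\sum_{k\in\{0,\dots,w-1\}^3\setminus\{0\}}|k|^{-2}\le C .$$
This proves the last assertion of the proposition.

### C.2 The linear problem on the torus

Add $3w^2$ wrap-around edges, keeping $x_{(i,i+\mathbf e_a)}=\mathbf e_a$. This is an auxiliary linear problem, with white noise. Let $H_i$ be the matrix with columns $\eta_{(i,i+\mathbf e_a)}$. By translation invariance, $\bar h$ depends only on the direction of the edge, and
$$\bar q_{(i,i+\mathbf e_a)}=B_w\mathbf e_a,\qquad B_w=-\tfrac12\mathbb E[\Omega_i^{\mathsf T}\Omega_i]-\mathbb E[\Omega_i^{\mathsf T}H_i].$$

Take the unitary Fourier transform. At a frequency $\xi\ne0$, put $D_a=e^{\mathrm i\xi_a}-1$, $f_1=\bar D/|D|$ and $P=f_1f_1^*$. Here the bar is complex conjugation, and $|D|^2=\lambda$. Eliminating $u$ leaves the cost
$$|(\Omega+H)(I-P)|^2+\alpha\sum_a|D_a\Omega-\Xi_a|^2 .$$

Extend $f_1$ to an orthonormal basis $f_1,f_2,f_3$ of $\mathbb C^3$. The matrices
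$$X_{ab}=(\bar f_af_b^*-\bar f_bf_a^*)/\sqrt2\qquad(a<b)$$
form an orthonormal basis of the complex skew-symmetric matrices. They diagonalize the quadratic part of the cost, which is $(1+\alpha\lambda)|\Omega|^2-|\Omega f_1|^2$. Its eigenvalues are $1/c_1$ on $X_{12},X_{13}$ and $1/c_0$ on $X_{23}$. At $\xi=0$ the quadratic part is $|\Omega|^2$. In particular, the map $\varepsilon\mapsto\Omega$ is bounded uniformly in $w$.

The covariance of $\Omega$ is the inverse of this quadratic form. Since $X_{ab}^*X_{ab}=\frac12(f_af_a^*+f_bf_b^*)$,
$$\Sigma:=\mathbb E[\Omega^*\Omega]=c_1P+\tfrac12(c_0+c_1)(I-P).$$
The estimate $\Omega$ is uncorrelated with $HP$, on which it does not depend. It is also uncorrelated with the residual $(\Omega+H)(I-P)$. Hence $\mathbb E[\Omega^*H]=-\Sigma(I-P)$.

The contribution of $\xi$ to $B_w$ is thus
$$\Sigma(\tfrac12I-P)=\tfrac14\big[(c_0+c_1)I-(c_0+3c_1)P\big].$$
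This function is bounded and has gradient $O(1/|\xi|)$. Its Riemann sum therefore differs from its integral by $O(1/w)$.

Averaging over permutations of the coordinates replaces $P_{aa}$ by $1/3$. For $a\ne b$, averaging over sign changes of $\xi_a,\xi_b$ replaces $P_{ab}$ by $(1-\cos\xi_a)(1-\cos\xi_b)/\lambda$. We conclude that $B_w=B(s)+O(1/w)$.

### C.3 Returning to the cube

Consider those torus data for which the least-squares residual vanishes on the wrap-around edges and $\sum_i\Omega_i^{\rm tor}=0$. They form a subspace of codimension $O(w^2)$. On this subspace the torus solution satisfies the normal equations of the cube, so $\Omega^{\rm tor}=\Omega$.

The two bounded maps $\varepsilon\mapsto\Omega$ thus differ by an operator of rank $O(w^2)$. Under white noise this gives $\mathbb E\|\Omega-\Omega^{\rm tor}\|^2\le Cw^2$. All entries of both fields have bounded variance, so Cauchy–Schwarz yields
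$$\|\bar q-B(s)x\|+\|\bar h-\bar h^{\rm tor}\|\le Cw .$$
Finally, $\sum_e\langle\bar h_e^{\rm tor},\nabla_eW\rangle$ telescopes along lattice lines to a sum over $O(w^2)$ boundary vertices. Its absolute value is at most $Cw\|W\|$. This proves (3) with $\Delta\le Cw$. ∎

## Appendix D. Proof of Proposition 3

We compare the MLE with a configuration glued from the cubes' approximate minimizers. This controls the MLE on each cube up to a rigid motion. We then relate the rigid motions of neighboring cubes.

**Lemma 8.** *Let $f_0,\dots,f_N$ be rigid motions of $\mathbb R^3$ with rotation parts $U_k$. Let $P_1,\dots,P_N$ lie in a ball of radius $CNw$. Assume that each $P_k$ is the image of a square or box grid, with side lengths comparable to $w$, under an affine map whose singular values lie in $[\frac12,2]$.*

*If $f_k-f_{k-1}$ has root-mean-square at most $w\delta_k$ on $P_k$, then, with $\delta=\sum\delta_k$,*
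$$|U_k-U_0|\le C\delta,\qquad |f_k-f_0|\le CNw\delta\quad\text{on the ball}.$$

*Proof.* The mean square of an affine map on $P_k$ is its squared value at the centroid plus its variance. Thus $|f_k-f_{k-1}|\le w\delta_k$ at the centroid, and $U_k-U_{k-1}=O(\delta_k)$ on a plane. Taking cross products gives $|U_k-U_{k-1}|\le C\delta_k$. Now sum over $k$. ∎

### D.1 Comparing costs

Apply Theorem 1 and Proposition 2 to each cube, and move the resulting configuration rigidly. We obtain
$$t_i'=\Psi_k(p_i)+G_k\zeta_i,\qquad R_i'=G_k\exp Z_i\qquad(i\in Q_k),$$
with $\zeta_i,Z_i=\mathcal O(\sigma)$. The cost of $Q_k$ satisfies (4), with $\mathbb EX_k\le C(\sigma^6w^3+\sigma^4w^2)$.

Let $F_{\rm int}$ be the cost of the $Nw^2$ edges between cubes. The maps $\Psi_{k-1}$ and $\Psi_k$ agree at the midpoint $y_e$ of every such edge between $Q_{k-1}$ and $Q_k$. Also $G_k-G_{k-1}=O(\sigma^2)$. Each of these edges therefore has residual $\mathcal O(\sigma)$ at $(t',R')$.

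Let $d_k$ be the distance between the MLE and $(t',R')$ on $Q_k$. Sum (4) over the cubes and use $F(\hat t,\hat R)\le F(t',R')$:
$$c\sum_kd_k^2+F_{\rm int}(\hat t,\hat R)\le\sum_kX_k+F_{\rm int}(t',R').$$
Since $w\ge\sigma^{-4}$, it follows that
$$\mathbb E\Big[\sum_kd_k^2+F_{\rm int}(\hat t,\hat R)\Big]\le CN\sigma^6w^3. \tag{8}$$

### D.2 Joining the cubes

Choose a rigid motion $f_k$ whose rotation part $U_k$ attains $d_k$, and for which $v=\hat t-f_k(t')$ has mean zero on $Q_k$. The discrete Poincaré and trace inequalities give
$$\sum_{Q_k}|v_i|^2\le Cw^2d_k^2,\qquad \sum_{\partial Q_k}|v_i|^2\le Cwd_k^2. \tag{9}$$

For an edge $e$ from $Q_{k-1}$ to $Q_k$,
$$|(f_k-f_{k-1})(\Psi_k(y_e))|\le|v_i|+|v_j|+|\zeta_i|+|\zeta_j|+|\nabla_e\hat t|+C .$$
Moreover, $|\nabla_e\hat t|$ is at most $|\tilde t_e|$ plus the square root of the cost of $e$.

Let $w\delta_k$ be the root-mean-square of the left side over this interface. Then (8) and (9) give
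$$\sum_k\mathbb E\delta_k^2\le Cw^{-4}(N\sigma^6w^4+Nw^2)\le CN\sigma^6 .$$
Hence $\delta=\sum\delta_k$ satisfies $\mathbb E\delta^2\le CN^2\sigma^6$.

Move the MLE so that $f_0$ is the identity. By Lemma 8, every $i\in Q_k$ satisfies
$$|\hat t_i-\Psi_k(p_i)|\le|v_i|+|\zeta_i|+CNw\delta,$$
$$|\hat R_i-G_k|\le|\hat R_i-U_kR_i'|+|Z_i|+C\delta .$$
Square these bounds, average over $i$, and apply (8) and (9). ∎

## Appendix E. Proof of Theorem 6

In this appendix, constants in $O(\cdot)$ terms involving $\sigma$ may depend on $\delta$.

### E.1 One triangle

Label the vertices $1,2,3$ in cyclic order, starting from the left base pose. The edges leaving them are $x_1=1+\mathrm i\delta$, $x_2=1-\mathrm i\delta$ and $x_3=-2$. The matrix $\Omega_k$ acts as multiplication by $\mathrm i\phi_k$, and $h=0$.

Eliminating translations leaves the quadratic form
$$\tfrac13\Big|\sum_k\phi_kx_k\Big|^2+2\alpha\sum_k(\phi_{k+1}-\phi_k)^2=\frac{\chi^2}{V_\chi}+\frac{\psi^2}{V_\psi}.$$
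Here $\phi_1-\phi_3=\chi+\psi$ and $\phi_2-\phi_3=\chi-\psi$, while
$$V_\chi=(\tfrac43+4\alpha)^{-1}\le\tfrac34,\qquad V_\psi=(\tfrac43\delta^2+12\alpha)^{-1}=\frac3{8\delta^2}.$$
Under white noise, $\chi$ and $\psi$ are uncorrelated, with variances $V_\chi$ and $V_\psi$.

The angles depend on $\eta$ only through $\sum\eta_l$. They are uncorrelated with the residual $-\frac13\sum_l(\mathrm i\phi_lx_l+\eta_l)$. Therefore $\mathbb E[\mathrm i\phi_k\eta_k]=\frac13\mathbb E[\phi_k\sum_l\phi_lx_l]$, and
$$\sum_k\bar q_k=\mathbb E\Big[-\tfrac12\sum_k\phi_k^2x_k+\tfrac13\Big(\sum_k\phi_k\Big)\Big(\sum_l\phi_lx_l\Big)\Big].$$
The bracket is unchanged by a common shift of the angles, so we may set $\phi_3=0$. Then $\sum\phi_lx_l=2\chi+2\mathrm i\delta\psi$, which gives
$$\sum_k\bar q_k=-m,\qquad m=V_\psi-V_\chi/3\ge V_\psi/3 .$$

The least-squares solution of $Jb\approx\bar m$ thus minimizes
$$\tfrac13|2\mathrm i\chi-2\delta\psi-m|^2+4\alpha\chi^2+12\alpha\psi^2 .$$
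Its coordinates are $\chi=0$ and $\psi=-\mu$, where
$$\mu=\tfrac23\delta mV_\psi\ge\frac1{32\delta^3}.$$

Apply Theorem 1 with this $b$ and $\Delta=0$. The estimated rotation from pose 1 to pose 3 has an angle $\varphi$, suitably lifted to $\mathbb R$, with
$$\mathbb E\varphi=\mu\sigma^2+O(\sigma^3),\qquad \operatorname{Var}\varphi=(V_\chi+V_\psi)\sigma^2+O(\sigma^3).$$
The estimated position of pose 3 in the frame of pose 1 is $2+O(\sigma)$ in $L^2$.

### E.2 The chain

**Exactness.** Proposition 2 of [1] states the following for a fixed connected pose graph. If the data matrix is close enough in spectral norm to its noiseless value, the relaxation has a unique solution, equal to $R^{\mathsf T}R$ for a maximum-likelihood $R\in \mathrm{SO}(d)^n$.

After multiplication by $\sigma^2$, the data matrix of one triangle is a fixed continuous function of its noise. By the fourth-moment bound, the hypothesis fails with probability $O(\sigma^4)$. Since $N=O(\sigma^{-2})$, it holds on all triangles with probability $1-O(\sigma^2)$.

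The cycle space of the chain is the direct sum of those of the triangles. The relaxed objective is therefore the sum of the triangles' relaxed objectives, evaluated on principal submatrices. Gluing the triangles' MLEs at their shared poses minimizes every summand.

Any other relaxed minimizer $Y^{\mathsf T}Y$ must have the same principal submatrices. This forces $Y_j=Y_i\hat R_i^{\mathsf T}\hat R_j$ along every edge, and hence $Y^{\mathsf T}Y=\hat R^{\mathsf T}\hat R$. This proves (i).

**Shape.** On the same event, the MLE is unique up to a rigid motion and is glued from independent triangles. Other choices of MLE off this event change the expectation in (ii) by $o(1)$. Indeed, every MLE restricts to an MLE on each triangle, and its base edges have length at most $C\sum|\tilde t_e|$, summed over that triangle.

The heading $S_k$ at base pose $k$ is thus a sum of $k$ independent copies of $\varphi$. Uniformly in $k$,
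$$\mathbb E(S_k-2\pi k/N)^2\le\frac{2\pi(V_\chi+V_\psi)}\mu+o(1)\le C\delta+o(1).$$
Also $\hat t_{k+1}-\hat t_k=2e^{\mathrm iS_k}+O(\sigma)$ in $L^2$. The maximum in (ii) is therefore at most
$$\frac1N\sum_k|S_k-2\pi k/N|$$
plus a term whose expectation tends to zero. This proves (ii).

**Dead reckoning.** The heading increments are independent and centered, with variance $\sigma^2/(2\alpha)+O(\sigma^3)$. Their total variance is $\pi/(\alpha\mu)+o(1)\le C\delta+o(1)$. The same summation proves (iii). ∎

## References

[1] D. M. Rosen, L. Carlone, A. S. Bandeira and J. J. Leonard. SE-Sync: A certifiably correct algorithm for synchronization over the special Euclidean group. arXiv:1612.07386.

[2] K. J. Doherty, D. M. Rosen and J. J. Leonard. Performance guarantees for spectral initialization in rotation averaging and pose-graph SLAM. arXiv:2201.03773.

[3] N. Boumal, A. Singer, P.-A. Absil and V. D. Blondel. Cramér–Rao bounds for synchronization of rotations. arXiv:1211.1621.

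[4] L. Carlone and A. Censi. From angular manifolds to the integer lattice: Guaranteed orientation estimation with application to pose graph optimization. arXiv:1211.3063.

[5] J. Knuth and P. Barooah. Error growth in position estimation from noisy relative pose measurements. *Robotics and Autonomous Systems* 61, 2013.

[6] J. Neyman and E. L. Scott. Consistent estimates based on partially consistent observations. *Econometrica* 16, 1948.

[7] M. J. Box. Bias in nonlinear estimation. *J. Roy. Statist. Soc. B* 33, 1971.

[8] J. T. Kent and K. V. Mardia. Consistency of Procrustes estimators. *J. Roy. Statist. Soc. B* 59, 1997.

[9] G. Friesecke, R. D. James and S. Müller. A theorem on geometric rigidity and the derivation of nonlinear plate theory from three-dimensional elasticity. *Comm. Pure Appl. Math.* 55, 2002.

[10] G. Dal Maso, M. Negri and D. Percivale. Linearized elasticity as Γ-limit of finite elasticity. *Set-Valued Analysis* 10, 2002.

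[11] J. M. Ball and R. D. James. Fine phase mixtures as minimizers of energy. *Arch. Rational Mech. Anal.* 100, 1987.

[12] J. R. Cook and L. A. Stefanski. Simulation-extrapolation estimation in parametric measurement error models. *J. Amer. Statist. Assoc.* 89, 1994.
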